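# ON THE PAIRS FORMED BY THE MEAN VALUE FUNCTIONAL AND THE CONTINUOUS INFIMAL CONVOLUTION OF A CONVEX INTEGRAND

Claude

*Autonomous unpublished manuscript*

**Abstract :** A random convex cost $f$ on $\mathbb R^n$ has two natural averages. The mean value functional $G=Ef$ governs decisions taken before the outcome is known, and the continuous infimal convolution $F$ governs decisions taken afterwards. One always has $F\le G$. We ask whether anything else relates them: which pairs $F\le G$ of real-valued co-finite convex functions come from a single integrand? For $n=1$, all of them do. For $n\ge2$, a convex function and its conjugate obey further linear inequalities, with the sharp constant $3-2\sqrt2$. For every $\kappa>2$, these exclude some analytic pairs whose Hessians lie between $I$ and $\kappa I$. The main result goes in the opposite direction. There is a constant $\kappa_0>1$, independent of the dimension, such that every pair $F\le G$ with Hessians between $I$ and $\kappa_0I$ comes from a single integrand, whatever the set on which $F$ and $G$ touch. The results are then applied to the expected value of perfect information.

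## I - Notations and terminology

For convex analysis we follow [12]. We write $q(x)=|x|^2/2$, and $B_r$ is the closed ball of centre $0$ and radius $r$. The class $\mathcal C$ consists of the convex functions $\mathbb R^n\to\mathbb R$ which are co-finite, that is, whose conjugate is real-valued.

**I.1. Definition :** An integrand $f$ on $\mathbb R^n\times\Omega$, where $\Omega$ is a complete probability space, is *admissible* if $f(\cdot,\omega)\in\mathcal C$ for every $\omega$, and $f(x,\cdot)$ and $f^*(y,\cdot)$ are integrable for all $x,y$. Its *mean value functional* and its *continuous infimal convolution* are
$$Ef(x)=\int_\Omega f(x,\omega)\,dP(\omega),\qquad \Big(\oint f\Big)(x)=\inf_{X\in\mathcal L^1,\ E(X)=x}\int_\Omega f(X(\omega),\omega)\,dP(\omega).$$

These are the two functionals studied by Hiriart-Urruty [7], and the integrability conditions are those of his Theorems II.4.2 and III.3.1. We usually omit $\omega$, and we write $Ef^*$ for $E(f^*)$.

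**I.2. Fundamental property** ([13] Theorem 7, quoted in [7] II.3.1) **:** If $f$ is a normal convex integrand and $f^*(y,\cdot)$ is integrable for every $y$, then $\oint f$ is proper, convex and l.s.c., and its conjugate is $Ef^*$.

A constant $X$ gives $\oint f\le Ef$. Both functionals therefore belong to $\mathcal C$ when $f$ is admissible.

**I.3. Definitions :** By a *pair* we mean $(F,G)\in\mathcal C\times\mathcal C$ with $F\le G$.

- The pair is *attainable* if $F=\oint f$ and $G=Ef$ for some admissible $f$, on some probability space.
- The pair is *$\kappa$-pinched* if there is a positive definite quadratic form $Q$ such that $F-Q$, $G-Q$, $\kappa Q-F$ and $\kappa Q-G$ are convex.

Both notions are invariant under linear changes of variable. Let $\mathcal M$ be the set of all $(Ef,Ef^*)$ with $f$ admissible. By I.2, a pair is attainable if and only if $(G,F^*)\in\mathcal M$. We put
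$$\gamma_f(x,y)=f(x)+f^*(y)-\langle x,y\rangle,\qquad \Gamma(x,y)=G(x)+F^*(y)-\langle x,y\rangle .$$
Both are nonnegative, and $\Gamma=E\gamma_f$ when $f$ attains the pair.

In [7] the properties of $F$ and $G$ are deduced from those of $f$. Here we prescribe $F$ and $G$ and look for $f$. We prove the following.

- For $n=1$, every pair is attainable (Theorem II.2).
- For $n\ge2$ and $\kappa>2$, some $\kappa$-pinched pair is not attainable (Theorem III.3).
- For an absolute constant $\kappa_0>1$ and every $n$, every $\kappa_0$-pinched pair is attainable (Theorem IV.1).

We know of no earlier work on this question, apart from the one-variable results recalled in II.3.

**I.4. Lemma :** *If $(G_k,H_k)$ is a pointwise bounded sequence in $\mathcal M$, and the numbers $\pi_k\ge0$ have sum $1$, then $\sum\pi_k(G_k,H_k)\in\mathcal M$.*

**Proof :** Let $f_k$ give $(G_k,H_k)$. After adding a random constant of mean zero, we may suppose $f_k(0)=G_k(0)$. The inequalities $f_k^*\ge-G_k(0)$ and $f_k\ge-f_k^*(0)$ show that $E|f_k^*(y)|$, and then $E|f_k(x)|$, are bounded in $k$. Drawing $k$ with probability $\pi_k$ thus gives an admissible integrand. Q.E.D.

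## II - Integrands of one variable

In this section $n=1$. A function $\rho(s,t)$ with values in $[0,1]$ is called *monotone* if it is nondecreasing in $s$ and nonincreasing in $t$. Integrating over the domain of $\rho$, we set
$$\mathcal I\rho(x,y)=\iint_{s<x,\ t>y}\rho+\iint_{s>x,\ t<y}(1-\rho).$$
For $f\in\mathcal C$ and $x_0\in\partial f^*(y)$ we have $\gamma_f(x,y)=\int_{x_0}^x(f'(s)-y)\,ds$. This is Young's formula
$$\gamma_f=\mathcal I\,\mathbf 1_{\{t<f'(s)\}}.\tag{1}$$

**II.1. Lemma :** *Let $(F,G)$ be a pair. Let $x_0<\dots<x_m$ and $y_0<\dots<y_k$ satisfy $\Gamma(x_0,y_0)=\Gamma(x_m,y_k)=0$. Then there is a monotone $\rho$ on $[x_0,x_m)\times[y_0,y_k)$ such that:*

*a) $\mathcal I\rho(x_i,y_j)=\Gamma(x_i,y_j)$ for all $i,j$;*

*b) if $\rho(s,t),\rho(s',t')>0$ and $\rho(s,t'),\rho(s',t)<1$, then $\rho(s,t)+\rho(s',t')\le\rho(s,t')+\rho(s',t)$.*

**Proof :** Put $I_i=[x_{i-1},x_i)$, $J_j=[y_{j-1},y_j)$ and
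$$r_i=\Gamma(x_i,y_0)-\Gamma(x_{i-1},y_0),\qquad c_j=\Gamma(x_m,y_{j-1})-\Gamma(x_m,y_j).$$
The function $\Gamma$ is nonnegative and convex in each variable. Hence the $r_i/|I_i|$ are nonnegative and nondecreasing, and the $c_j/|J_j|$ are nonnegative and nonincreasing. Moreover $\sum r_i=\sum c_j=\Gamma(x_m,y_0)$.

Consider the functions $\rho$ with values in $[0,1]$, constant on the cells $I_i\times J_j$, with mass $r_i$ over $I_i$ and mass $c_j$ over $J_j$. By the max-flow min-cut theorem ([4]), such a function exists if
$$D(A,B)=|A|\,|B|+c(B^c)-r(A)\ge0$$
for every union $A$ of intervals $I_i$ and every union $B$ of intervals $J_j$.

For fixed $B$, the minimum of $D$ is reached by keeping the $I_i$ with $r_i/|I_i|>|B|$. For fixed $A$, it is reached by keeping the $J_j$ with $c_j/|J_j|>|A|$. It is thus enough to take $A=[x_i,x_m)$ and $B=[y_0,y_j)$. In that case
$$D=(x_m-x_i)(y_j-y_0)+\Gamma(x_m,y_j)-\Gamma(x_m,y_0)+\Gamma(x_i,y_0)=\Gamma(x_i,y_j)\ge0 .$$
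For any $\rho$ with these masses, $D=\iint_{A\times B}(1-\rho)+\iint_{A^c\times B^c}\rho$, which gives a).

Among these functions, choose the one minimizing $\iint\rho^2$. If b) failed, moving a small equal mass from the first two cells to the other two would lower this integral.

Finally, suppose $s<s'$ and $\rho(s,t)>\rho(s',t)$. Since the $r_i/|I_i|$ are nondecreasing, $\rho(s,t')<\rho(s',t')$ for some $t'$. This contradicts b). Monotonicity in $t$ is proved in the same way. Q.E.D.

**II.2. Theorem :** *For $n=1$, every pair is attainable. One may take $\Omega=(0,1)$, with $f$ and $f^*$ bounded on bounded sets uniformly in $\omega$.*

**Proof :** Extend $G|_{[-N,N]}$ by its tangents at $\pm N$, and let $G_N$ be the maximum of this extension and $F$. Then $G_N=G$ on $[-N,N]$. Since $F$ is co-finite, $G_N=F$ for large $|x|$.

Choose $x_0<-N$ and $x_m>N$ at which $G_N=F$, so far out that there are $y_0\in\partial F(x_0)$ and $y_k\in\partial F(x_m)$ with $y_0<-N$ and $y_k>N$. As the remaining nodes on both axes, take the multiples of $2^{-N}$ in $[-N,N]$. Lemma II.1, applied to $(F,G_N)$, gives a function $\rho_N$.

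We show that no mass escapes to infinity. For an integer $a$, a number $T>0$ and all large $N$, monotonicity and a) give
$$T\rho_N(a,T)\le\Gamma(a+1,0),\qquad T\big(1-\rho_N(T,a)\big)\le\Gamma(0,a+1).$$
Given an integer $a>0$, we can therefore choose successively integers $t_1,s_1,T$ such that, for all large $N$,
$$\rho_N(a,t_1)\le\tfrac14,\qquad \rho_N(s_1,t_1)\ge\tfrac34,\qquad \rho_N(s_1,T)\le\tfrac14 .$$
By b), this forces $\rho_N(a,T)=0$. The same argument applies to $1-\rho_N(-s,-t)$, to $1-\rho_N(t,s)$ and to $\rho_N(-t,-s)$. Increasing $T=T(a)$, we obtain for all large $N$
$$\rho_N(a,T)=\rho_N(-T,-a)=0,\qquad \rho_N(-a,-T)=\rho_N(T,a)=1.\tag{2}$$

The $\rho_N$ are monotone, so their variations are locally uniformly bounded and a subsequence converges almost everywhere. Its upper limit $\rho$ is monotone on $\mathbb R^2$ and satisfies (2). For $|x|,|y|\le a$, the integrands in $\mathcal I\rho_N(x,y)$ vanish outside a fixed bounded set, by (2). Hence $\mathcal I\rho=\Gamma$ at dyadic points, and everywhere by continuity.

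For $\omega\in(0,1)$ put
$$p_\omega(s)=\sup\{t:\rho(s,t)>\omega\},\qquad f(x,\omega)=G(0)+\int_0^xp_\omega(s)\,ds .$$
The function $p_\omega$ is nondecreasing. By (2), we have $|p_\omega|\le T$ on $[-a,a]$, $p_\omega(T)\ge a$ and $p_\omega(-T)\le-a$. So $f$ is admissible, with the stated bounds.

By (1) and Fubini's theorem, $E\gamma_f=\mathcal I\rho=\Gamma$. Since $Ef(0)=G(0)$, it follows that $Ef^*=F^*$ and $Ef=G$. Q.E.D.

**II.3. Remark :** When $F=G$ outside a bounded interval, the theorem is a translation of known results on functions with prescribed marginals, due to Lorentz [10] and to Gutmann, Kemperman, Reeds and Shepp [6]. The minimization used in II.1 comes from [6]; see also [5] and [14]. Kellerer's Lipschitz martingale kernels [9] give a related statement for measures in convex order. What is added here is (2), which yields exact attainment on the whole line with no further condition at infinity.

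## III - A further inequality in dimension at least two

In one variable, Fenchel's inequality $\Gamma\ge0$ is thus the only constraint on a pair. The inequality below is also linear in $(f,f^*)$, so it passes to expectations. It depends on the connectedness of the unit sphere.

**III.1. Theorem :** *Let $n\ge2$ and $0<\varepsilon<1$. There is a finite subset $Z$ of the unit sphere such that, for every $f\in\mathcal C$,*
$$\gamma_f(0,0)\le3-2\sqrt2+3\varepsilon+2\sum_{z\in Z}\gamma_f(z,z).\tag{3}$$

**Proof :** Put $R=1-\varepsilon$, and let $Z$ be a finite $\beta$-net of the sphere. Following a great circle, one joins any two points of $Z$ by a chain of distinct points $z_i\in Z$, with at most $\pi/\beta+1$ steps of length at most $3\beta$. For $\beta$ small, these chains satisfy $\sum|z_{i+1}-z_i|^2/2\le\varepsilon$, and the convex hull of $Z$ contains $B_R$.

Let $S=\sum_Z\gamma_f(z,z)$. For unit vectors $z,z'$, the inequality $f(z')\ge\langle z',z\rangle-f^*(z)$ reads
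$$f(z)-f(z')\le|z-z'|^2/2+\gamma_f(z,z).$$
Summing along chains shows that the oscillation of $f$ on $Z$ is at most $\varepsilon+S$.

Add a constant to $f$ so that $\max_Zf=0$. Then $f^*\le A:=1+\varepsilon+2S$ on $Z$. Consequently
$$f\le0\ \text{ on }B_R,\qquad f(x)\ge R|x|-A\ \text{ for all }x .$$

Let $p$ minimize $f$, and write $|p|=Rs$. We may suppose $s>0$, since otherwise $\gamma_f(0,0)=0$. The origin lies between $p$ and $-p/s\in B_R$, so $f(0)\le f(p)/(1+s)$. Hence
$$\gamma_f(0,0)=f(0)-f(p)\le\frac{s}{1+s}\,(A-R^2s)\le R^2\,\frac{s(1-s)}{1+s}+A-R^2 .$$
The maximum of $s(1-s)/(1+s)$ for $s\ge0$ is $3-2\sqrt2$, reached at $s=\sqrt2-1$. Also $A-R^2\le3\varepsilon+2S$. Q.E.D.

**III.2. Corollary :** *Let $n\ge2$. If an attainable pair satisfies $\Gamma(z,z)=0$ for every unit vector $z$, then $\Gamma(0,0)\le3-2\sqrt2$. The constant is best possible.*

**Proof :** Take expectations in (3) and let $\varepsilon\to0$.

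For sharpness, let $|p|=s=\sqrt2-1$, let $j$ be the gauge of $B_1-p$, and consider the deterministic integrand
$$f(x)=\max\big\{(1-s)\,(j(x-p)-1),\ |x|-1\big\}+\tfrac12\big((|x|-1)^+\big)^2 .$$
For $|z|=1$ we have $f(z)=0$ and $f\ge\langle z,\cdot\rangle-1$, so $\gamma_f(z,z)=0$. Moreover $f(p)=s-1$ and $f(0)=(s-1)/(1+s)$. Thus $\gamma_f(0,0)\ge s(1-s)/(1+s)=3-2\sqrt2$. Q.E.D.

**III.3. Theorem :** *Let $n\ge2$ and $\kappa>2$. There is a $\kappa$-pinched pair of real analytic functions, with $F<G$ everywhere, which is not attainable. For this pair, $(G,F^*)$ is not even a pointwise limit of elements of $\mathcal M$.*

**Proof :** Put $L=\sqrt\kappa$. Let $\vartheta(r)=\max\{r/L,\ 1-L(1-r)\}$ for $0\le r\le1$, and $\vartheta(r)=r$ for $r\ge1$. Define
$$G_0(x)=\tfrac12+\int_1^{|x|}\vartheta(r)\,dr .$$
The eigenvalues $\vartheta'(r)$ and $\vartheta(r)/r$ of its Hessian lie in $[1/L,L]$. We have $G_0\ge q$, with equality for $|x|\ge1$. Finally,
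$$2G_0(0)=2\int_0^1(r-\vartheta(r))\,dr=\frac{L-1}{L+1}>\frac{\sqrt2-1}{\sqrt2+1}=3-2\sqrt2 .$$
So for a small fixed $\varepsilon$, the function $G_0(x)+G_0(y)-\langle x,y\rangle$ violates (3).

Let $G$ be the convolution of $G_0$ with a centred Gaussian of small variance, and let $F=G^*$. Both functions are analytic with Hessians between $I/L$ and $LI$, and $F\le q<G$. Only finitely many points occur in (3), so $\Gamma$ still violates it. On the other hand, (3) passes to expectations and to pointwise limits. Q.E.D.

**III.4. Remark :** A difference between one and several variables is suggested by the work of Johansen [8] and Bronshtein [1], who showed that extremal convex functions are dense as soon as $n\ge2$. Their results give no explicit bound on the curvature. The next section shows that all obstructions disappear under sufficient pinching.

## IV - Attainability of pinched pairs

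**IV.1. Theorem :** *There is an absolute constant $\kappa_0>1$ such that, in every dimension, every $\kappa_0$-pinched pair is attainable.*

Nothing is assumed about the set $\{F=G\}$, and the Hessians need not be continuous. We first reduce the theorem to an approximation property (IV.3). We then prove that property in large dimension by concentration (IV.4), and in each fixed dimension by smoothing (IV.5 and IV.6).

### IV.2. Preliminaries

Let $[u]$ be the least $a\ge0$ such that $aq+u$ and $aq-u$ are convex. When finite, it is the Lipschitz constant of $\nabla u$, and also the essential supremum of the operator norm of $D^2u$. A bound on $[u]$ passes to expectations and to pointwise limits. We use the following facts.

**(a)** If $[\varphi-q]\le a\le\frac12$, then $\varphi\in\mathcal C$ and $[\varphi^*-q]\le2a$. The map $\nabla\varphi$ is a homeomorphism with inverse $\nabla\varphi^*$, and $\varphi^*(\nabla\varphi(x))=\langle x,\nabla\varphi(x)\rangle-\varphi(x)$. Conjugation is therefore *local*: if two such functions have the same value and the same gradient $y$ at $x$, their conjugates agree at $y$.

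**(b)** If $[\varphi-q],[u]\le a\le\frac14$ and $y=\nabla\varphi(x)$, then
$$(\varphi+u)^*(y)-\varphi^*(y)=-u(x)+\tfrac c2|\nabla u(x)|^2\quad\text{with }|c-1|\le4a,$$
and $|\nabla(\varphi+u)^*(y)-x|\le2|\nabla u(x)|$. Both statements follow by expanding $\varphi+u$ at $x$, its Hessian lying between $(1-2a)I$ and $(1+2a)I$.

**(c)** If $w\ge0$, Taylor's formula gives $|\nabla w|^2\le2[w]\,w$. In particular, $\sqrt w$ is $1$-Lipschitz when $[w]\le1$.

**(d)** Suppose $[u_j]\le a$ and each point lies in at most $N$ of the supports. Then $[\sum u_j]\le Na$, and the gradient may be taken term by term. This is clear for finite sums, and it passes to the limit by [12], Theorem 25.7.

**(e)** Let $W$ be a random function, locally bounded uniformly in $\omega$, with $[W]\le1$. If $P(\nabla W(y)\ne0)\le p$ for every $y$, then $[EW]\le p$. Indeed, along a segment $(y_s)_{0\le s\le1}$, the Lipschitz map $s\mapsto\nabla W(y_s)$ has derivative zero almost everywhere on its zero set. Hence
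$$E|\nabla W(y_1)-\nabla W(y_0)|\le|y_1-y_0|\int_0^1P(\nabla W(y_s)\neq0)\,ds .$$

From now on $0<\delta\le1/100$. A *$\delta$-pair* is a pair with $[F-q],[G-q]\le\delta$. Its two *gaps* are
$$g=G-F\ge0,\qquad h=F^*-G^*\ge0 .$$
They satisfy $[g]\le2\delta$ and $[h]\le4\delta$. By (b) and (c),
$$(1-4\delta)\,g\le h\circ\nabla F\le g\le h\circ\nabla G\le(1+4\delta)\,g.\tag{4}$$

For $d=(d_1,d_2)$, let $\|d\|$ be the least $r\in[0,\infty]$ such that
$$|d_1|\le rg,\qquad|d_2|\le rh,\qquad[d_1]\le r\delta,\qquad[d_2]\le r\delta .$$
This quantity depends on the pair and on $\delta$. The approximation property is:

$\mathrm A(n,\delta)$ : *for every $\delta$-pair on $\mathbb R^n$ there is $m\in\mathcal M$ with $\|m-(G,F^*)\|\le1/24$.*

**IV.3. Lemma :** *If $\mathrm A(n,\delta)$ holds, every $(\delta/10)$-pair on $\mathbb R^n$ is attainable.*

**Proof :** Fix such a pair, put $m_0=(G,F^*)$, and let $\|\cdot\|$ be defined by this pair and $\delta$. For $\|d\|\le1/10$, set $G'=G+d_1$ and $F'=(F^*+d_2)^*$. By (a), $[F'-q],[G'-q]\le\delta$.

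We have
$$F^*+d_2\ge\tfrac9{10}F^*+\tfrac1{10}G^*\ge\big(\tfrac9{10}F+\tfrac1{10}G\big)^* .$$
Hence $F'\le F+g/10\le G'$, and $(F',G')$ is a $\delta$-pair.

The definition of the conjugate and (4) also give
$$F'\ge F-d_2\circ\nabla F\ge F-g/10,\qquad G'^*\ge G^*-d_1\circ\nabla G^*\ge G^*-h/10 .$$
The gaps of $(F',G')$ are therefore at most $\frac65g$ and $\frac65h$. By $\mathrm A(n,\delta)$, there is $m(d)\in\mathcal M$ with $\|m(d)-m_0-d\|\le1/20$.

Put $d^0=0$ and $d^{k+1}=2\,(m_0+d^k-m(d^k))$. By induction, $\|d^k\|\le1/10$ for all $k$. Thus the sequence $m(d^k)=m_0+d^k-d^{k+1}/2$ is pointwise bounded, and telescoping gives
$$\sum_{k\ge0}2^{-k-1}m(d^k)=m_0 .$$
Lemma I.4 shows that $m_0\in\mathcal M$. Q.E.D.

In large dimension we construct a random function $f_0$ with the following feature. With high probability, a given $x$ and a given $y$ correspond to different parts of the graph of $\nabla f_0$. One can then correct $Ef_0^*$ while hardly changing $Ef_0$.

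**IV.4. Proposition :** *There are absolute constants $\delta_\infty$ and $n_0$ such that $\mathrm A(n,\delta_\infty)$ holds for all $n\ge n_0$.*

**Proof :** In this proof, $C$ and the constants implied by $O(\cdot)$ are absolute. Let $\lambda$ be a sufficiently small absolute constant, let $\delta=\lambda^4$, and let $(F,G)$ be a $\delta$-pair.

*1) A random perturbation at the scale of the gap.* Fix $\chi\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\chi(s-k)^2=1$. Put $A(r)=\sqrt r\,\chi(\log_4r)$, $A(0)=0$, and $a_k=A(4^{-k}g)$. Then $\sum_k4^ka_k^2=g$, and each point lies in at most two of the supports of the $a_k$. On the support of $a_k$ we have $4^{k-1}\le g\le4^{k+1}$. By (c),
$$|a_k|\le C,\qquad|\nabla a_k|\le C\lambda^22^{-k},\qquad[a_k]\le C\lambda^44^{-k}.$$

Let the $\theta_{k,i}$ be independent and uniform on $[0,2\pi]$. Define
$$U_k(x)=\frac{2\cdot4^k}{\lambda n}\sum_{i=1}^n\cos\big(\lambda\sqrt n\,2^{-k}x_i+\theta_{k,i}\big),\qquad u=\sum_ka_kU_k,\qquad\xi=\sum_ka_k\nabla U_k .$$
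We have $|U_k|\le2\cdot4^k/\lambda$, $|\nabla U_k|\le2^{k+1}$ and $[U_k]\le2\lambda$. Using (d), we get
$$|u|\le Cg/\lambda,\qquad[u]\le C\lambda,\qquad|\xi|\le C\sqrt g,\qquad|\nabla u-\xi|\le C\lambda\sqrt g.\tag{5}$$
At a fixed point, the coordinates $\xi_i$ are independent, with $E\xi_i^2=2g/n$ and $\xi_i^2\le Cg/n$. Together with the independence of the cosines, this gives
$$Eu=0,\qquad Eu^2\le\frac{Cg^2}{\lambda^2n},\qquad E|\xi|^2=2g,\qquad\operatorname{Var}|\xi|^2\le\frac{Cg^2}{n}.\tag{6}$$

*2) Separation.* Put $f_0=G+u$ and $v=f_0^*-G^*$. Then $Ef_0=G$ and $[v]\le C\lambda$.

Fix $x$, and write $y=\nabla G(x)$ and $y'=\nabla f_0(x)$. Note that $y$ is not random. Applying (b) to $(G,u)$ and to $(f_0,-u)$, and using (5), we find
$$\begin{aligned}v(y)&=-u(x)+\tfrac12|\xi(x)|^2+O(\lambda)\,g(x),\\ v(y')&=-u(x)-\tfrac12|\xi(x)|^2+O(\lambda)\,g(x).\end{aligned}\tag{7}$$
Also $|\nabla v(y)|\le2|\nabla u(x)|$, so that $|\nabla v|\le C\sqrt h$ everywhere.

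Suppose $g(x)>0$. By (6) and Chebyshev's inequality, outside an event of probability at most $p:=C/(\lambda^2n)$ we have
$$|u(x)|\le g(x)/10,\qquad\big||\xi(x)|^2-2g(x)\big|\le g(x)/5 .$$
With (7) and (4), this yields
$$P\big(\,v(y)>h(y)/2\ \text{ and }\ v(y')<0\,\big)\ge1-p.\tag{8}$$

*3) Correction of the conjugate.* The error to be removed is the deterministic function
$$e=F^*-Ef_0^*=h-Ev .$$
We have $[e]\le C\lambda$. By (7), (6) and (4), $|e|\le C\lambda h$. Applying (c) to $h$ and to the nonnegative function $C\lambda h+e$ gives $|\nabla e|\le C\lambda\sqrt h$.

Fix a smooth $\psi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac12,\infty)$. Put
$$W=e\,\psi(v/h)\ \text{ on }\{h>0\},\qquad W=0\ \text{ on }\{h=0\}.$$
The derivatives of $\psi$ intervene only where $0\le v\le h/2$. There, the bounds $|\nabla v|,|\nabla h|\le C\sqrt h$ and $[v],[h]\le1$ give $|\nabla(v/h)|\le C/\sqrt h$ and, almost everywhere, $|D^2(v/h)|\le C/h$. Hence, on $\{h>0\}$,
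$$|W|\le C\lambda h,\qquad|\nabla W|\le C\lambda\sqrt h,\qquad|D^2W|\le C\lambda\ \text{ a.e.}$$
Since $\sqrt h$ is Lipschitz, the first two bounds show that $W$ is $C^1$ on $\mathbb R^n$, with zero gradient on $\{h=0\}$. The third then gives $[W]\le C\lambda$.

So $f_0^*+W$ is convex, and $f=(f_0^*+W)^*$ satisfies $[f-q]\le C\lambda$.

*4) The remaining error.* We have $\sqrt{h(y')}\le\sqrt{h(y)}+|\nabla u(x)|\le C\sqrt{g(x)}$. Applying (b) to $(f_0^*,W)$ at $y'$, we deduce $|f-f_0|\le C\lambda g$. For $\lambda$ small, therefore,
$$|f-f_0|\le g,\qquad|W-e|\le h,\qquad[f-f_0]\le1,\qquad[W-e]\le1 .$$
In particular $f$ is admissible, and
$$Ef-G=E(f-f_0),\qquad Ef^*-F^*=E(W-e).$$

On the event in (8), $W=e$ near $y$ and $W=0$ near $y'$. By locality, the latter means that $f=f_0$ near $x$. If instead $g(x)=0$, then $h(y)=0$, and the bounds above show that $f-f_0$ and $W-e$ vanish with their gradients at $x$ and $y$ respectively.

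As $x$ runs over $\mathbb R^n$, so does $y$. Using (e), we conclude that
$$|Ef-G|\le pg,\qquad|Ef^*-F^*|\le ph,\qquad[Ef-G]\le p,\qquad[Ef^*-F^*]\le p .$$
It remains to take $n$ so large that $p\le\delta/24$. Q.E.D.

In a fixed dimension there is no concentration. We split the gap into a smooth part and a rough part of small amplitude. The effect of the rough part on the conjugate is averaged out by a random translation.

**IV.5. Lemma :** *Given $n$ and $\eta>0$, there is $t>0$ with the following property. For every $w\ge0$ vanishing outside $B_1$ with $[w]\le1$, there is an admissible $f$ such that*
$$f=q\ \text{ outside }B_3,\qquad[f-q]\le\tfrac14,\qquad Ef=q+tw,\qquad[Ef^*-q]\le\eta t .$$

**Proof :** Here $C$ depends only on $n$. Let $\chi$ be smooth, equal to $1$ on $B_2$ and supported in $B_3$. Let $\mu_r$ be the dilate to $B_r$ of a fixed smooth even probability density supported in $B_1$. For a small $\sigma>0$, put
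$$w_0=w*\mu_{\sigma^2},\qquad e=(w-w_0)/10 .$$
Both functions vanish outside $B_2$. Moreover $[e]\le1/5$ and $|e|\le\sigma^4$.

*The rough part.* Let $b$ be a random vector with density $\mu_\sigma$. Put $\varphi_b=q+\chi\,\langle b,\cdot\rangle$ and $f_1=\varphi_b+e$. Then $Ef_1=q+e$ and $[f_1-q]\le\frac15+C\sigma\le\frac14$.

The function $\tilde e=(q+e)^*-q$ vanishes outside $B_2$ and satisfies $|\tilde e|\le\sigma^4$. The maps $\nabla f_1$ and $\nabla\varphi_b$ both send $B_2$ onto $B_2+b$, and they agree outside $B_2$. By locality,
$$f_1^*=\varphi_b^*+\tilde e(\cdot-b).$$
Therefore
$$[Ef_1^*-q]\le C\sigma+[\tilde e*\mu_\sigma]\le C\sigma+C\sigma^4\sigma^{-2}\le C\sigma .$$

*The smooth part.* Let $\theta$ be uniform on $[0,2\pi]$, and put
$$a=\chi\sqrt{w_0+\sigma},\qquad u=\frac2\nu\,a\cos(\nu x_1+\theta),\qquad f_2=q+\sqrt\tau\,u+\tau w_0 .$$
Then $Ef_2=q+\tau w_0$ and
$$\tfrac12E|\nabla u|^2=w_0+\sigma\chi^2+|\nabla a|^2/\nu^2 .$$
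The derivatives of $a$ and $w_0$ of any given order are bounded in terms of $n$ and $\sigma$ alone. Inverting $\nabla f_2$ and expanding in $\sqrt\tau$ gives
$$f_2^*=q-\sqrt\tau\,u-\tau w_0+\tfrac\tau2|\nabla u|^2+O(\tau^{3/2})$$
in the $C^2$ norm, with a constant depending only on $n,\sigma,\nu$. Choose $\nu$ large and then $\tau$ small, independently of $w$. We obtain $[f_2-q]\le\frac14$ and $[Ef_2^*-q]\le C\sigma\tau$.

*The mixture.* Put $t=\tau/(1+10\tau)$. Take $f=f_1$ with probability $10t$, and $f=f_2$ with the complementary probability $t/\tau$. Then $Ef=q+tw$ and $[Ef^*-q]\le C\sigma t$. It suffices to have chosen $\sigma$ with $C\sigma\le\eta$. Q.E.D.

**IV.6. Proposition :** *For every $n$ there is $\delta_n>0$ such that $\mathrm A(n,\delta_n)$ holds.*

**Proof :** The constants $C,M,N$ depend only on $n$. Let $\eta$ be small, let $t$ be given by IV.5, and let $\delta$ be small compared with $t$. For a $\delta$-pair, put $w=g/(2\delta)$. Then $[w]\le1$, and $\sqrt w$ is $1$-Lipschitz.

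*1) Whitney decomposition.* In $\{w>0\}$, take a maximal family of disjoint balls $x_j+B_{r_j/10}$, where $r_j=\sqrt{w(x_j)}/100$. The balls $x_j+B_{r_j/2}$ cover $\{w>0\}$.

On $D_j=x_j+B_{4r_j}$, the function $w$ is comparable to $r_j^2$. Thus two balls $D_j$ which meet have comparable radii. Comparing volumes, each $D_j$ meets fewer than $N$ others. The indices can therefore be divided into $N$ classes, within each of which the $D_j$ are disjoint.

Take a smooth partition of unity $(\chi_j)$ on $\{w>0\}$, with $\chi_j\ge0$ supported in $x_j+B_{r_j}$, $|\nabla\chi_j|\le C/r_j$ and $[\chi_j]\le C/r_j^2$. The functions $w_j=\chi_jw$ are nonnegative and have sum $w$. By (c), $[w_j]\le M$.

*2) One ball.* Fix $j$. The substitution
$$\varphi\ \longmapsto\ r_j^{-2}\big(\varphi(x_j+r_j\,\cdot)-F(x_j)-r_j\langle\nabla F(x_j),\cdot\rangle\big)$$
preserves bounds on the Hessians of functions and of their conjugates. We may thus suppose for the moment that $x_j=0$, $r_j=1$, $F(0)=0$ and $\nabla F(0)=0$.

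Let $\zeta$ be smooth, equal to $1$ on $B_3$ and supported in $B_4$. The function $\tilde F=F-\zeta\,(F-q)$ equals $q$ on $B_3$ and $F$ outside $B_4$, and $[\tilde F-q]\le C\delta$. Let $f$ be given by IV.5 for $w_j/M$, and put
$$f_j=\tilde F+f-q .$$
Then $f_j=F$ outside $D_j$ and $[f_j-F]\le\frac13$. By locality, $f_j^*=\tilde F^*+f^*-q$.

Return to the original variables. The errors
$$\varepsilon_j=Ef_j-F-\frac tMw_j,\qquad\varepsilon_j'=Ef_j^*-F^*$$
satisfy $[\varepsilon_j],[\varepsilon_j']\le\alpha:=\eta t+C\delta$. They vanish outside $D_j$ and $\nabla F(D_j)$ respectively, and these sets have diameter at most $Cr_j$. Hence, on $D_j$,
$$|\varepsilon_j|+|\varepsilon_j'\circ\nabla F|\le C\alpha r_j^2\le C\alpha w .$$

*3) Assembling the balls.* Take the $f_j$ independent. For a class $K$, put $f_K=F+\sum_{j\in K}(f_j-F)$. By (d), $[f_K-q]\le\frac12$. By locality, $f_K^*=F^*+\sum_{j\in K}(f_j^*-F^*)$. At most one term of each sum is nonzero at a given point, so $f_K$ is admissible.

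Draw $K$ uniformly among the $N$ classes, and put $t'=t/(MN)$. We obtain an element $(F+t'w+\varepsilon,\ F^*+\varepsilon')$ of $\mathcal M$, with
$$[\varepsilon],[\varepsilon']\le\alpha,\qquad|\varepsilon|+|\varepsilon'\circ\nabla F|\le C\alpha w .$$
Give this element the weight $2\delta/t'$, and give $(F,F^*)\in\mathcal M$ the remaining weight. The result is
$$m=(G,F^*)+\frac{2\delta}{t'}\,(\varepsilon,\varepsilon')\in\mathcal M .$$
By (4), $\|m-(G,F^*)\|\le C\alpha/t'\le C(\eta+\delta/t)$. This is at most $1/24$ if we choose first $\eta$ and then $\delta$ small enough. Q.E.D.

**IV.7. Proof of Theorem IV.1 :** Put
$$\kappa_0=1+\tfrac1{10}\min\{\delta_\infty,\delta_1,\dots,\delta_{n_0}\}.$$
Given a $\kappa_0$-pinched pair, a linear change of variable reduces $Q$ to $q$. Then $[F-q],[G-q]\le\kappa_0-1$. Apply Lemma IV.3, together with IV.4 if $n\ge n_0$ and with IV.6 otherwise. Q.E.D.

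**IV.8. Remarks :**

a) Several devices above are classical. The iteration in IV.3 is that of the open mapping theorem. Producing a prescribed quadratic expression in the gradient by modulated oscillations goes back to Nash [11]. Localizing at a scale read from a nonnegative function is in the manner of Fefferman and Phong [2].

b) The inequality $F\le G$ is a form of the inequality between harmonic and arithmetic means, whose analogue for convex bodies is due to Firey [3]. Theorems II.2 and IV.1 are converses of the inequality for functions.

c) Let $\kappa_n$ be the supremum of the $\kappa$ for which all $\kappa$-pinched pairs on $\mathbb R^n$ are attainable. We have proved
$$\kappa_1=\infty,\qquad1<\kappa_0\le\kappa_n\le2\quad(n\ge2).$$
We have not computed $\kappa_0$. For $n\ge2$, the value of $\kappa_n$ and the description of all attainable pairs remain open.

## V - Applications

For a price vector $y$, consider the stochastic program with cost $f(x,\omega)-\langle y,x\rangle$. If $x$ is chosen before $\omega$ is observed, the optimal expected cost is $-(Ef)^*(y)$. If it is chosen afterwards, the optimal expected cost is $-Ef^*(y)$ (compare [7] Theorem 7.1). The *expected value of perfect information* is the difference
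$$V_f(y)=Ef^*(y)-(Ef)^*(y).$$
The previous results tell us how much the mean cost reveals about $V_f$.

**V.1. Theorem :**

*a) Let $n=1$, $G\in\mathcal C$ and $V:\mathbb R\to\mathbb R$. There is an admissible $f$ with $Ef=G$ and $V_f=V$ if and only if $V\ge0$ and $G^*+V$ is convex.*

*b) There is an absolute constant $c>0$ such that, in every dimension, each $V\ge0$ with $[V]\le c$ equals $V_f$ for some admissible $f$ with $Ef=q$.*

*c) Let $n\ge2$, and let $f$ be admissible with $Ef=q$. If $V_f$ vanishes on the unit sphere, then $V_f(0)\le3-2\sqrt2$.*

**Proof :**

a) The conditions are necessary because $G^*+V=Ef^*\ge G^*$. Conversely, apply Theorem II.2 to $F=(G^*+V)^*$.

b) By IV.2(a), the pair $((q+V)^*,q)$ is $\frac{1+2c}{1-2c}$-pinched. For $c$ small, Theorem IV.1 applies.

c) Here $\Gamma(y,y)=V_f(y)$, so this is a case of Corollary III.2. Q.E.D.

**V.2. Remarks :**

a) Every closed set is the zero set of a smooth $V\ge0$ with $[V]\le c$; a rapidly convergent sum of bump functions will do. So even when the mean cost is exactly $|x|^2/2$, the prices at which information is worthless can form any closed subset of $\mathbb R^n$.

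b) Take $G=q$ and $V(y)=\frac12(1-|y|^2)^+$. Then $V\ge0$ and $q+V$ is convex, while $V(0)=\frac12$. This function is an expected value of perfect information for $n=1$, and is not one for any $n\ge2$.
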